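# Weight Sensitivity of Proper Scoring Rules for Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper scoring rule can be applied to right-censored data by spreading each censored observation over later times with weights. Yanagisawa (2023) proved that four such rules are proper when the weights are correct, and recommended rules that are insensitive to errors in the weights. We determine how far this recommendation can be followed. For $B\ge3$ time bins, we define a worst-case sensitivity $\kappa$, which has order $\sqrt B$ for the Brier score and the ranked probability score. Among quadratic scoring rules that are invariant under time reversal, the smallest sensitivity is
$$(1+o(1))\,\frac{\ln B}{\pi\ln(1+\sqrt2)}\qquad(B\to\infty),$$
and we construct a rule that attains it. The sensitivity also determines how much censoring a quadratic rule tolerates in the worst case. For linear models, self-consistent weights can be approximated in polynomial time below the censoring level $2/(1+\kappa)$, and the problem is PPAD-complete above it. For Portnoy's estimator it is PPAD-hard at every positive level. Among smooth, nondegenerate, time-symmetric proper rules, only the logarithmic score has $\kappa=1$.

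## 1. Introduction

A *scoring rule* assigns a penalty to a predicted distribution once the outcome is known. It is *proper* if the true distribution minimizes the expected penalty (Gneiting & Raftery, 2007). Many proper rules, including the Brier score, the ranked probability score (RPS), and other kernel scores, are squared Hilbert-space distances between the prediction and the outcome. On finitely many outcomes these *quadratic* rules are bounded and convex, which makes them attractive loss functions.

In *survival analysis* the outcome is an event time, and for a *censored* data point we know only a lower bound on it. A classical remedy is to spread the censored point over later times with weights (Efron, 1967). Yanagisawa (2023) studied this construction for the pinball loss, the logarithmic score, the Brier score, and the RPS, and proved that all four are proper if the weights come from the true distribution. In practice the weights come from the model being trained. The *iterative reweighting* (IR) algorithm alternates between updating the weights and refitting the model until the two agree (Pearce et al., 2022).

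Properness under correct weights does not distinguish the four rules, yet they performed differently in Yanagisawa's experiments. That paper attributes the difference to their sensitivity to the weights, and it concludes that a rule of low sensitivity is preferable. It leaves open what the sensitivities are, how small they can be made, and when the agreement sought by IR can be reached.

**Our contributions.** We answer these questions for a worst-case notion of sensitivity, with $B\ge3$ bins or quantile intervals.

First, we compute the sensitivities of the Brier score and the RPS exactly. They grow like $\sqrt B/2$ and $\sqrt B$, so a finer discretization makes both rules more sensitive.

Second, as our main result, we prove that every time-symmetric quadratic rule has sensitivity at least $(1-o(1))\ln B/(\pi\ln(1+\sqrt2))$. We construct a rule that matches this bound, including the constant.

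Third, we show that the logarithmic score is the only smooth, nondegenerate, time-symmetric proper rule with the least possible sensitivity, $\kappa=1$.

Finally, we show that for quadratic rules and linear models, the problem that IR tries to solve passes from polynomial time to PPAD-complete at the censoring level $2/(1+\kappa)$. Above this level it is as hard as computing a Nash equilibrium, whatever algorithm is used. For Portnoy's estimator with linear quantile models, it is PPAD-hard at every positive level.

## 2. Related Work

Rindt et al. (2022) proved that the censored log-likelihood is proper, and Dawid & Musio (2014) describe proper rules based on the hazard function. Other proper rules take their weights from the censoring distribution (Alberge et al., 2025; Jonkers et al., 2026). Our lower bounds concern weights taken from the event-time distribution. Three lines of work are closest to ours.

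- **Estimated weights.** Jonkers et al. (2026) show by simulation that Yanagisawa's rules can rank a wrong forecast above the true one when each forecast supplies its own weights. We are not aware of earlier results that optimize the effect of wrong weights over a class of scoring rules.
- **Repeated retraining.** IR is an instance of repeated risk minimization, which converges under a contraction condition (Perdomo et al., 2020). Anagnostides et al. (2026) prove PPAD-completeness just beyond that condition when the data may depend on the model through a freely chosen affine map. Like them, we reduce from an affine variational inequality on a cube. Here, however, Bayes' rule dictates the dependence. At censoring level $\gamma$, the contraction condition is $\gamma\kappa<1$, whereas hardness begins at $\gamma\kappa=2\kappa/(1+\kappa)$.
- **Triangular truncation.** The logarithm in our main result has the same origin as the logarithmic growth of triangular truncation (Kwapień & Pełczyński, 1970), whose leading constant is $1/\pi$ (see Mathias, 1993). Censoring both truncates a distribution and relocates the removed mass. This leads to a different extremal problem and a larger constant.

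## 3. Preliminaries

For a feature value $x$, let $T$ and $C$ be the event time and the censoring time, scaled to lie in $(0,1]$. We observe $z=\min\{T,C\}$ and $\delta=\mathbb 1(T\le C)$.

**Assumption 3.1.** $T$ and $C$ are independent given $x$.

Let $B\ge3$ and $\zeta_k=k/B$. Bin $i$ is $(\zeta_{i-1},\zeta_i]$ for $i=1,\dots,B$. A prediction is a vector $f$ in the set $\Delta$ of strictly positive probability vectors, and its CDF $F$ is linear within each bin. We write $e_i$ for the $i$-th unit vector and
$$\mathcal E=\Big\{u\in\mathbb R^B:\sum_iu_i=0\Big\},\qquad \sigma_k(u)=\sum_{i>k}u_i .$$
A scoring rule $S(f,i)$ is proper if $g\mapsto\sum_if_iS(g,i)$ is minimized at $g=f$ for every $f\in\Delta$.

**Definition 3.2.** A proper rule is *regular* if each $S(\cdot,i)$ is $C^3$ on $\Delta$ and the Hessian of $g\mapsto\sum_if_iS(g,i)$ at $g=f$ is an inner product $\langle\cdot,\cdot\rangle_f$ on $\mathcal E$ for every $f$. It is *quadratic* if $S(f,i)=\|f-e_i\|^2$ for an inner-product norm on $\mathcal E$. It is *time-symmetric* if reversing the order of the bins in both arguments leaves $S$ unchanged.

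Quadratic rules are regular. The Brier score has $\|u\|^2=\sum_iu_i^2$, and the RPS has $\|u\|^2=\sum_k\sigma_k(u)^2$. Both are time-symmetric, as is every kernel score whose kernel depends only on the distance between bins.

Let $m_i(c)$ be the fraction of bin $i$ that lies after time $c$. A *pilot* $g\in\Delta$ assigns to a point censored at $c<1$ the weights
$$w_i(c,g)=\frac{m_i(c)\,g_i}{\sum_jm_j(c)\,g_j}.$$
The *weighted score* of $f$ is $\sum_iw_i(c,g)S(f,i)$ for this point, and it is $S(f,i)$ for an event in bin $i$.

For the Brier score and the RPS, this gives the rules Cen-Brier and Cen-RPS of Yanagisawa (2023). The rule Cen-log of that paper merges the bins after the bin $k$ containing $c$, and charges $-w_k\ln f_k-(1-w_k)\ln\sigma_k(f)$. Terms of weight zero are omitted.

## 4. Sensitivity of Scoring Rules

For $g\in\Delta$ and $1\le k<B$, define a projection on $\mathcal E$ by
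$$P_{k,g}u=\sum_{i\le k}u_ie_i+\sigma_k(u)\,w(\zeta_k,g).$$
It keeps the first $k$ coordinates and redistributes the rest according to the pilot.

**Definition 4.1.** The *sensitivity* of a regular rule is
$$\kappa(S)=\sup_{f\in\Delta,\ 1\le k<B}\|P_{k,f}\|_f\in[1,\infty],$$
where the operator norm is taken with respect to $\langle\cdot,\cdot\rangle_f$.

The next proposition explains the name. For $0\le k<j\le B$, let $P_{k,j}u=\sum_{i\le k}u_ie_i+\sigma_k(u)e_j$.

**Proposition 4.2.** *Let $T$ have bin probabilities $f\in\Delta$. Let $C=\zeta_k$ with probability $\gamma$, and $C=1$ otherwise. For a regular rule and a pilot $g$, the expected weighted score is minimized by*
$$\Psi(g)=f+\gamma(I-P_{k,g})(g-f).\tag{1}$$
*If $S$ is quadratic, then $\kappa(S)=\max_{k<j}\|P_{k,j}\|$ and*
$$\sup_{k,\ f\ne g}\frac{\|\Psi(g)-f\|}{\|g-f\|}=\gamma\,\kappa(S).$$

*Proof.* See Appendix A.1. ∎

For a quadratic rule, $\|g-f\|^2$ is the excess expected score of $g$ on uncensored data. One round of refitting can therefore multiply the excess score by $\gamma^2\kappa^2$.

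### 4.1. Brier Score and Ranked Probability Score

**Theorem 4.3.** *We have*
$$\kappa(S_{\rm Brier})=\sqrt{\lfloor(B+1)^2/4\rfloor/B},\qquad \kappa(S_{\rm RPS})=\sqrt{B-1}.$$

*Proof.* See Appendix A.1. ∎

The two rules are sensitive for opposite reasons. The Brier score barely notices an error spread thinly over many bins, and redistribution can collect that error in one bin. The RPS barely notices mass moved to an adjacent bin, and redistribution can carry that mass far away.

### 4.2. Optimal Quadratic Scoring Rule

No time-symmetric quadratic rule avoids both effects. Throughout the paper, let
$$\omega=\ln(1+\sqrt2),\qquad\text{so that }\sinh\omega=1 .$$

**Theorem 4.4.** *Uniformly over time-symmetric quadratic rules $S$ on $B$ bins,*
$$\kappa(S)\ge(1-o(1))\frac{\ln B}{\pi\omega}\qquad(B\to\infty).$$

*Proof.* See Appendix A.2. ∎

To attain this bound, we add up the binary Brier scores of all intervals of bins. Let
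$$\psi(y)=\frac1{\cosh^2(\omega\min\{y,1\})},\qquad p_r=\frac{\psi(\ln r/\ln B)}{r^2},$$
and define
$$S_{\rm Int}(f,i)=\sum_{I}p_{|I|}\Big(\mathbb 1(i\in I)-\sum_{j\in I}f_j\Big)^2 .$$
The sum is over all nonempty finite intervals $I\subset\mathbb Z$, with $f_j=0$ outside $\{1,\dots,B\}$. At most $2B$ intervals of each length contribute, so the sum converges. This rule is quadratic and time-symmetric.

**Theorem 4.5.** *As $B\to\infty$, $\ \kappa(S_{\rm Int})=(1+o(1))\ln B/(\pi\omega)$.*

*Proof.* See Appendix A.3. ∎

The factor $r^{-2}$ gives comparable importance to all scales. The factor $\psi$, which falls from $1$ to $1/2$, yields the optimal constant.

**Remarks.** Some restriction is necessary in Theorem 4.4. The discounted RPS with $\|u\|^2=\sum_k\rho^k\sigma_k(u)^2$ and $0<\rho<1$ has $\kappa^2\le1/(1-\rho)$, but it almost ignores late events. Our proof uses time symmetry only to ensure that the diameter of $\{e_j:j>B/3\}$ is at least $B^{-o(1)}$ times the diameter of $\{e_1,\dots,e_B\}$. The bound holds for every sequence of quadratic rules with this property.

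### 4.3. Logarithmic Score

Outside the quadratic class the sensitivity can equal one. Under time symmetry this happens in only one way.

**Theorem 4.6.** *A regular time-symmetric rule has $\kappa(S)=1$ if and only if $S(f,i)=-a\ln f_i+b_i$ for constants $a>0$ and $b_i$.*

*Proof.* See Appendix A.4. ∎

This is in the spirit of the characterizations of Shannon entropy by recursivity and symmetry (Aczél & Daróczy, 1975).

## 5. Computing Self-Consistent Weights

We now fix $B$ and the scoring rule. An *instance* consists of a finite dataset of points $(x,z,\delta)$, with $z<1$ for censored points, and a *linear model*. The model gives, for each feature value $x$ in the data, an affine map $\theta\mapsto f_{\theta,x}$ from $[0,1]^d$ to $\Delta$. All input numbers are rational and written in binary. Let $L(\theta';\theta)$ be the total weighted score of the predictions $f_{\theta',x}$ with pilots $f_{\theta,x}$.

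**Definition 5.1.** A parameter $\theta$ is *$\varepsilon$-self-consistent* if $L(\theta;\theta)\le L(\theta';\theta)+\varepsilon$ for all $\theta'\in[0,1]^d$.

For $\varepsilon=0$ these are the fixed points of IR. With $n_x$ the number of data points at $x$, the *censoring level* of an instance is
$$\max_x\ \frac1{n_x}\sum_{\text{censored points }(x,c,0)}\ \max_\theta\frac1{1-F_{\theta,x}(c)} .$$
This is an inverse-probability estimate of the chance that follow-up ends early: under Assumption 3.1, a true CDF with $F(c)<1$ for $c<1$ satisfies $\mathbb E[(1-\delta)/(1-F(z))]=\Pr(C<1)$.

For a rational constant $0<\gamma\le1$, let $\mathrm{SC}(S,\gamma)$ be the following problem. Given $\varepsilon>0$ and an instance of level at most $\gamma$, find an $\varepsilon$-self-consistent parameter.

**Theorem 5.2.** *Let $S$ be quadratic with rational coefficients. Then $\mathrm{SC}(S,\gamma)$ is in PPAD. If $\gamma<2/(1+\kappa(S))$, then the self-consistent predictions are unique, a damped version of IR converges to them linearly, and $\mathrm{SC}(S,\gamma)$ is solvable in polynomial time.*

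*Proof.* See Appendix A.5. ∎

**Theorem 5.3.** *If $S$ is regular and $\gamma>2/(1+\kappa(S))$, then $\mathrm{SC}(S,\gamma)$ is PPAD-hard. This holds even for a constant $\varepsilon$ and instances in which each parameter affects a bounded number of data points.*

*Proof.* See Appendix A.6. ∎

By Theorem 4.6, every regular time-symmetric rule other than the logarithmic score is therefore PPAD-hard at some level below one. The logarithmic score is tractable by the classical EM inequality (Dempster et al., 1977).

**Proposition 5.4.** *For the weighted logarithmic score and for Cen-log, an $\varepsilon$-self-consistent parameter of a linear model can be found in polynomial time at any censoring level.*

*Proof.* See Appendix A.5. ∎

We next consider quantile regression with $\tau_i=i/B$. A prediction consists of quantiles $0<q_1<\dots<q_{B-1}<1$ that are affine in $\theta$. Its CDF interpolates them linearly, with $q_0=0$ and $q_B=1$.

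Let $\rho_\tau(q,y)=(\mathbb 1(y\le q)-\tau)(q-y)$. At level $\tau$, the estimator of Portnoy (2003) charges $\rho_\tau(q,z)$ for an event at $z$. For a point censored at $c$ it charges
$$w\rho_\tau(q,c)+(1-w)\rho_\tau(q,z_\infty),$$
where $z_\infty>1$ is fixed. Here $w=(\tau-F(c))/(1-F(c))$ if the pilot has $F(c)\le\tau$, and $w$ is a constant in $[0,1]$ otherwise. Summing over $\tau_1,\dots,\tau_{B-1}$ defines $L$ and $\mathrm{SC}(S_{\rm Portnoy},\gamma)$.

**Theorem 5.5.** *$\mathrm{SC}(S_{\rm Portnoy},\gamma)$ is PPAD-hard for every $\gamma>0$.*

*Proof.* See Appendix A.6. ∎

*Table 1. Censoring level above which self-consistency is PPAD-hard for linear models.*

| Rule | Sensitivity | Threshold | Threshold for $B=32$ |
|---|---|---|---|
| Logarithmic | $1$ | none | none |
| $S_{\rm Int}$ | $\sim\ln B/(\pi\omega)$ | $\sim2\pi\omega/\ln B$ | not computed |
| Brier | $\sim\sqrt B/2$ | $\sim4/\sqrt B$ | $0.511$ |
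| RPS | $\sim\sqrt B$ | $\sim2/\sqrt B$ | $0.305$ |
| Portnoy | not defined | $0$ | $0$ |

The sensitivity of a quadratic rule is continuous in its coefficients, so $S_{\rm Int}$ may be replaced by a time-symmetric rational approximation. The best threshold among time-symmetric quadratic rules is thus $(2\pi\omega+o(1))/\ln B$, where $2\pi\omega\approx5.54$.

**Remarks.** The order in Table 1 agrees with the experiments of Yanagisawa (2023), in which Cen-log and Cen-Brier outperformed Cen-RPS and Portnoy's estimator. Our theorems are worst-case statements, however, and do not predict the behavior of a neural network on a given dataset. The hardness results concern finding a fixed point in a model that need not contain the truth. Also, a positive censoring level below one requires repeated feature values, as in grouped data.

## 6. Conclusion

We quantified the dependence of weighted scoring rules on their weights. The sensitivity of order $\sqrt B$ of the Brier score and the RPS can be reduced to $(1+o(1))\ln B/(\pi\ln(1+\sqrt2))$, and no time-symmetric quadratic rule does asymptotically better. For linear models, the same quantity locates the censoring level at which self-consistent weights become PPAD-hard to find. For time-symmetric quadratic rules, that level necessarily tends to zero as the discretization is refined. Whether $S_{\rm Int}$ helps at moderate $B$ remains an empirical question.

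## A. Proofs of Theorems

### A.1. Projections, Brier Score, and Ranked Probability Score

The following facts are known (Szyld, 2006; Simoncini & Szyld, 2010).

**Lemma A.1.** *Let $P\ne0,I$ be a projection on a Euclidean space. Let $\chi$ be the maximum of $\langle r,m\rangle$ over unit vectors $r\in\operatorname{range}P$ and $m\in\ker P$. Then $\|P\|=\|I-P\|=(1-\chi^2)^{-1/2}$. Moreover, for every projection $P$ and every $\kappa\ge\max\{1,\|P\|\}$,*
$$\langle u,(I-P)u\rangle\le\tfrac{1+\kappa}2\|u\|^2 .\tag{2}$$

*Proof.* For unit vectors, $\min_t\|r+tm\|^2=\min_t\|m+tr\|^2=1-\langle r,m\rangle^2$. This gives the first claim.

Inequality (2) is clear for $P=0$ and $P=I$. Otherwise let $a=Pu$ and $b=u-a$. The first claim gives $\kappa|\langle a,b\rangle|\le\sqrt{\kappa^2-1}\,\|a\|\|b\|$. Hence
$$(1+\kappa)\|u\|^2-2\langle u,b\rangle=(\kappa+1)\|a\|^2+2\kappa\langle a,b\rangle+(\kappa-1)\|b\|^2\ge0.\qquad∎$$

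**Proof of Proposition 4.2.** Censoring removes the mass $\gamma f_i$ from each bin $i>k$, and weighting adds $\gamma\sigma_k(f)w(\zeta_k,g)$. The expected weighted score is therefore the expected score under $f-\gamma(I-P_{k,g})f$, where $P_{k,g}$ is extended to $\mathbb R^B$ by the same formula. Since $P_{k,g}g=g$, this distribution is (1), and properness gives the first claim.

Each $P_{k,g}$ is a convex combination of the $P_{k,j}$. Conversely, $P_{k,j}$ is a limit of such projections for $k\ge1$, and $P_{0,j}=0$ on $\mathcal E$. This proves the formula for $\kappa$.

For fixed $g$, the vector $g-f$ can have any direction in $\mathcal E$. By Lemma A.1, $\|I-P_{k,g}\|=\|P_{k,g}\|\ge1$ for $k\le B-2$. Since $P_{B-1,g}=I$, the last claim follows. ∎

**Proof of Theorem 4.3.** Fix $1\le k<j$ and let $s=\sigma_k(u)$. Write the first $k$ coordinates of $u$ as the constant $-s/k$ plus a zero-sum vector $v$. Write the others as $s/(B-k)$ plus a zero-sum vector $v'$. For the Brier score,
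$$\frac{\|P_{k,j}u\|^2}{\|u\|^2}=\frac{s^2(1/k+1)+\|v\|^2}{s^2(1/k+1/(B-k))+\|v\|^2+\|v'\|^2}.$$
The maximum over $u$ is $(k+1)(B-k)/B$. Its maximum over $k$ is $\lfloor(B+1)^2/4\rfloor/B$.

For the RPS, observe that
$$\sigma_t(P_{k,j}u)=\begin{cases}\sigma_t(u)&t\le k,\\ \sigma_k(u)&k\le t<j,\\0&t\ge j.\end{cases}\tag{3}$$
Hence $\|P_{k,j}\|^2=j-k$, whose maximum is $B-1$. For the discounted RPS, the same formula gives $\|P_{k,j}\|^2=\sum_{t=0}^{j-k-1}\rho^t$. ∎

### A.2. Lower Bound for Quadratic Scoring Rules

We prove Theorem 4.4. We construct a vector that redistribution amplifies at every frequency, and then average over its translates.

Let $\Lambda=\ln B$ and fix $0<\eta<1/4$. Implied constants depend only on $\eta$, and $B$ is large.

**Step 1: the test vector.** Let $\varphi(y)=\omega\cosh(\omega y)$ on $[0,1-3\eta]$. Let $\varphi$ decrease linearly to zero on $[1-3\eta,1-2\eta]$ and vanish afterwards. Put $h(y)=\int_0^y\varphi$ and $A=h(1)$. Then $\sinh(\omega(1-3\eta))\le A\le1$ and
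$$\varphi(y)^2\le\omega^2(1+h(y)^2)\qquad(y\ge0).\tag{4}$$
Indeed, equality holds up to $1-3\eta$, after which $\varphi$ does not increase and $h$ does not decrease.

For $r\ge1$, let $\varphi_r=\varphi(\ln r/\Lambda)$ and $c_r=\varphi_r/(\Lambda(r-\frac12))$. Since $\varphi$ is bounded and Lipschitz,
$$|\varphi_r-\varphi_{r+1}|=O\Big(\frac1{r\Lambda}\Big),\qquad|c_r-c_{r+1}|=O\Big(\frac1{r^2\Lambda}\Big),\qquad\sum_{r<N}c_r=h\Big(\frac{\ln N}\Lambda\Big)+O\Big(\frac1\Lambda\Big).\tag{5}$$
In particular, $s=\sum_rc_r=A+O(1/\Lambda)$. Let $R=B^{1-2\eta}$ and $n=\lceil B^{1-\eta}\rceil$, so that $c_r=0$ for $r\ge R$. Define sequences on $\mathbb Z$ by
$$u=\sum_{r\ge1}c_r(e_r-e_{1-r}),\qquad v^j=se_j-\sum_{r\ge1}c_re_{1-r}\quad(1\le j\le n).$$
They sum to zero and are supported in $[1-n,n]$.

**Step 2: amplification at every frequency.** Write $\hat v(\xi)=\sum_lv_le^{\mathrm i(l-1/2)\xi}$ and $M(\xi)=\frac1n\sum_j|\hat v^j(\xi)|^2$. We claim that
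$$M(\xi)\ge\lambda|\hat u(\xi)|^2\quad\text{for all }\xi,\qquad\text{where }\lambda=\big(A^2-O(1/\Lambda)\big)\frac{\Lambda^2}{\pi^2\omega^2}.\tag{6}$$
It suffices to consider $0<\xi\le\pi$. Let $N=\lceil1/\xi\rceil$ and $y=\ln N/\Lambda$.

The sums $Q_r=\sum_{l\le r}\sin((l-\frac12)\xi)/(l-\frac12)$ are partial sums of the Fourier series of a square wave, and they converge to $\pi/2$. They satisfy $|Q_r|\le r\xi$ and, by Abel summation, $Q_r=\pi/2+O(1/(r\xi))$. Using the first estimate for $r<N$ and the second for $r\ge N$, we obtain from (5)
$$\Lambda|\hat u(\xi)|=2\Big|\sum_r(\varphi_r-\varphi_{r+1})Q_r\Big|=\pi\varphi(y)+O(1/\Lambda).\tag{7}$$

Next let $\Gamma=\sum_rc_re^{-\mathrm i(r-1/2)\xi}$. Replacing the exponential by $1$ in the terms $r<N$ costs $O((N-1)\xi/\Lambda)$. The terms $r\ge N$ sum to $O(1/(N\xi\Lambda))$ by Abel summation and (5). Hence $\Gamma=h(y)+O(1/\Lambda)$.

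Let $\beta=\frac1n\sum_{j=1}^ne^{\mathrm i(j-1/2)\xi}$. Since $\hat v^j(\xi)=se^{\mathrm i(j-1/2)\xi}-\Gamma$,
$$M(\xi)=s^2(1-|\beta|^2)+|s\beta-\Gamma|^2 .$$
From $|\beta|=|\sin(n\xi/2)|/(n\sin(\xi/2))$, we have $|\beta|\le\pi/(n\xi)$ and $1-|\beta|^2\ge c_0\min\{1,n\xi\}^2$ for an absolute constant $c_0>0$.

*Case 1: $n\xi\ge\Lambda$.* Here
$$M(\xi)=A^2+h(y)^2+O(1/\Lambda)\ge A^2(1+h(y)^2)-O(1/\Lambda).$$
By (4) and (7), $\Lambda^2|\hat u(\xi)|^2\le\pi^2\omega^2(1+h(y)^2)+O(1/\Lambda)$. This gives (6).

*Case 2: $n\xi<\Lambda$.* Bounding each sine by its argument gives
$$\Lambda|\hat u(\xi)|=O(R\xi)=O(R\Lambda/n)\min\{1,n\xi\}.$$
Since $R\Lambda/n\to0$, this is $o(\sqrt{M(\xi)})$ uniformly in $\xi$. So (6) holds again.

**Step 3: averaging over translates.** Take a time-symmetric quadratic rule with sensitivity $\kappa$. We may assume $\kappa\le\Lambda$, since otherwise the bound holds.

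Let $D=\max_{i,j}\|e_i-e_j\|$. The set $\{e_j:j>B/3\}$ and its mirror image have the same diameter, intersect, and together contain every $e_j$. Thus $\|e_j-e_{j'}\|\ge D/2$ for some $j,j'>B/3$. Because $(P_{t,j}-P_{t,j'})v=\sigma_t(v)(e_j-e_{j'})$, we obtain
$$\|v\|\ge\frac{D\,|\sigma_t(v)|}{4\kappa}\qquad(v\in\mathcal E,\ t\le B/3).\tag{8}$$

Put $Y_l=e_l-e_1\in\mathcal E$ for $1\le l\le B$, and $Y_l=0$ otherwise. For a finitely supported real sequence $v$, let $v[t]=\sum_lv_lY_{l+t}$. Applying Parseval's identity to each coordinate in an orthonormal basis of $\mathcal E$ gives
$$\sum_{t\in\mathbb Z}\|v[t]\|^2=\int_{-\pi}^\pi|\hat v(\xi)|^2\nu(\xi)\,d\xi,$$
where $\nu\ge0$ does not depend on $v$. With $Z=\sum_t\|u[t]\|^2$, inequality (6) yields
$$\frac1n\sum_j\sum_t\|v^j[t]\|^2\ge\lambda Z .$$

For $n\le t\le B-n$, the vector $u[t]$ is the translate of $u$ by $t$. It satisfies $\sigma_t(u[t])=s$ and $v^j[t]=P_{t,t+j}u[t]$. These $t$ contribute at most $\kappa^2Z$ to the left side. At most $4n$ other values of $t$ contribute, each at most $(2sD)^2$. Therefore
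$$(\lambda-\kappa^2)Z\le16ns^2D^2 .$$
Applying (8) for $n\le t\le B/3$ gives $Z\ge(B/4)\,s^2D^2/(16\kappa^2)$. Consequently,
$$\lambda-\kappa^2\le O(n\kappa^2/B)=O(B^{-\eta}\Lambda^2)=o(1).$$
This conclusion is unchanged if (8) is weakened by a factor $B^{o(1)}$, which justifies the remark in Section 4.2.

We have shown that $\kappa\ge(A-o(1))\Lambda/(\pi\omega)$. Since $A\to1$ as $\eta\to0$, the theorem follows. ∎

### A.3. Sensitivity of the Optimal Rule

We prove the upper bound in Theorem 4.5. The matching lower bound is Theorem 4.4. The constant comes from the following inequality of Hardy type.

**Lemma A.2.** *If $h$ is absolutely continuous on $[0,1]$ and $h(0)=0$, then*
$$h(1)^2\int_0^1\psi+\int_0^1\psi h^2\le\frac1{\omega^2}\int_0^1\psi\,(h')^2 .$$

*Proof.* Let $g(y)=\sinh(\omega y)$. By the Cauchy–Schwarz inequality, $h(y)^2\le g(y)\int_0^y(h')^2/g'$. The left side is thus at most
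$$\int_0^1\frac{h'(y)^2}{g'(y)}\Big(g(1)\int_0^1\psi+\int_y^1\psi g\Big)dy .$$
Since $\sinh\omega=1$ and $\cosh\omega=\sqrt2$, the bracket equals
$$\frac1{\sqrt2\,\omega}+\frac1\omega\Big(\frac1{\cosh(\omega y)}-\frac1{\sqrt2}\Big)=\frac1{\omega\cosh(\omega y)}.$$
Dividing by $g'(y)$ gives $\psi(y)/\omega^2$. ∎

Let $\Lambda=\ln B$. Fix $1\le k<j\le B$ and $u\in\mathcal E$ with $\|u\|=1$ in the norm of $S_{\rm Int}$. All implied constants are absolute. Put $U(t)=\sigma_t(u)$ for $0<t<B$, and $U(t)=0$ for all other integers $t$. With $\hat U(\xi)=\sum_tU(t)e^{\mathrm it\xi}$,
$$1=\sum_{s<t}p_{t-s}(U(s)-U(t))^2=\frac1\pi\int_0^\pi\mu(\xi)|\hat U(\xi)|^2d\xi,\qquad\mu(\xi)=\sum_{r\ge1}4p_r\sin^2\frac{r\xi}2 .\tag{9}$$

**Step 1: estimates for the coefficients.** For $0\le\xi\le\pi$, we have $\sum_r4r^{-2}\sin^2(r\xi/2)=\pi\xi-\xi^2/2$. Since $\psi\ge1/2$, it follows that $\mu(\xi)\ge\pi\xi/4$, and so
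$$\int_0^\pi\xi|\hat U|^2\le4.\tag{10}$$
The function $\psi$ is Lipschitz, and $\sum_rr^{-2}\min\{1,r\xi\}^2|\ln(r\xi)|=O(\xi)$ for $\xi\le1$. Hence
$$\mu(\xi)=(1+O(1/\Lambda))\,\pi\xi\,\psi\big(\ln(1/\xi)/\Lambda\big)\qquad(0<\xi\le1/\Lambda).\tag{11}$$

Let $W_r=\sum_{l\ge r}p_l$. Then $1/(2r)\le W_r\le2/r$, and the Lipschitz property gives
$$W_r=\Lambda\int_{\ln r/\Lambda}^{\ln(r+1)/\Lambda}\psi+O\Big(\frac1{r^2}+\frac1{r\Lambda}\Big).$$
So every nondecreasing function $q\ge0$ on $[0,1]$ satisfies
$$\sum_{r=1}^BW_r\,q(\ln r/\Lambda)\le\Lambda\int_0^1\psi q+O(q(1)).\tag{12}$$

**Step 2: the size of $U$.** For $0\le y\le1$, define the nondecreasing function
$$h(y)=\frac1\pi\int\mathbb 1(B^{-y}\le\xi\le1/\Lambda)\,|\hat U(\xi)|\,d\xi .$$
Then $h(0)=0$. Substituting $\xi=B^{-y}$ and using (9) and (11), we get
$$\int_0^1\psi\,(h')^2=\frac\Lambda{\pi^2}\int_{1/B}^{1/\Lambda}\psi\big(\ln(1/\xi)/\Lambda\big)\,\xi|\hat U|^2d\xi\le(1+o(1))\frac\Lambda{\pi^2}.\tag{13}$$
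In particular, $h(1)=O(\sqrt\Lambda)$.

The pairs $s<B\le t$ in (9) show that $\sum_sU(s)^2\le2B$. By the Cauchy–Schwarz inequality and Parseval's identity, $\int_0^{1/B}|\hat U|=O(1)$. By the Cauchy–Schwarz inequality and (10), $\int_{1/\Lambda}^\pi|\hat U|=O(\sqrt{\ln\Lambda})$. Fourier inversion now gives
$$\max_t|U(t)|\le h(1)+O(\sqrt{\ln\Lambda}).\tag{14}$$

**Step 3: the increments of $U$.** Consider $r\le B$ in a dyadic block $2^l\le r<2^{l+1}$. Split $U=U_{\rm lo}+U_{\rm hi}$ into the frequencies $|\xi|\le2^{-l}$ and $|\xi|>2^{-l}$. By (10) and the estimates in Step 2,
$$|U_{\rm lo}(k-r)-U_{\rm lo}(k)|\le\frac r\pi\int_0^{2^{-l}}\xi|\hat U|=O(1),$$
$$|U_{\rm hi}(k)|\le h(\ln r/\Lambda)+O(\sqrt{\ln\Lambda}),$$
$$\sum_{2^l\le r<2^{l+1}}W_r\,U_{\rm hi}(k-r)^2\le\frac{2^{1-l}}\pi\int_{2^{-l}}^\pi|\hat U|^2=O(1).$$
There are $O(\Lambda)$ blocks. Minkowski's inequality and (12) with $q=h^2$ therefore give
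$$\Big(\sum_{r=1}^BW_r(U(k-r)-U(k))^2\Big)^{1/2}\le\Big(\Lambda\int_0^1\psi h^2\Big)^{1/2}+O(\sqrt{\Lambda\ln\Lambda}).\tag{15}$$

**Step 4: the norm after redistribution.** We expand $\|P_{k,j}u\|^2$ as a sum over pairs $s<t$, as in (9), and use (3).

- The pairs with $t\le k$ contribute at most $1$.
- The pairs with $t\ge j$ contribute at most $\max U^2\cdot\sum_{r\le B}W_r$. By (12) and (14), this is at most $\Lambda h(1)^2\int_0^1\psi+o(\Lambda^2)$.
- For $k<t<j$, only $s=k-r$ with $r\ge1$ contributes. By (15), the terms with $r\le B$ total at most $\Lambda\int_0^1\psi h^2+o(\Lambda^2)$. The terms with $r>B$ total at most $BW_BU(k)^2=O(\Lambda)$.

Adding these bounds and applying Lemma A.2 and (13), we conclude that
$$\|P_{k,j}u\|^2\le\frac\Lambda{\omega^2}\int_0^1\psi\,(h')^2+o(\Lambda^2)\le(1+o(1))\frac{\Lambda^2}{\pi^2\omega^2},$$
uniformly in $k$, $j$, and $u$. ∎

### A.4. Logarithmic Score

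We begin with two identities for regular rules. Properness gives $\sum_if_i\,DS(f,i)u=0$ for $u\in\mathcal E$. Differentiating in a direction $v\in\mathcal E$ gives $\sum_iv_i\,DS(f,i)u=-\langle u,v\rangle_f$. Hence, for every probability vector $p$,
$$\sum_ip_i\,DS(f,i)u=\langle u,f-p\rangle_f .\tag{16}$$
It also follows that $\Phi(f)=-\sum_if_iS(f,i)$ has Hessian $\langle\cdot,\cdot\rangle_f$ and that
$$S(f,i)=-\Phi(f)-D\Phi(f)(e_i-f).\tag{17}$$

**Proof of Theorem 4.6.** The Hessian for the logarithmic score is $G_f(u,v)=\sum_iu_iv_i/f_i$. Identify $u\in\mathcal E$ with the function $i\mapsto u_i/f_i$, which has mean zero under $f$. Then $G_f$ is the $L^2(f)$ inner product, and $P_{k,f}$ is the conditional expectation that averages over $\{i>k\}$. This projection is $G_f$-orthogonal, so the logarithmic score has $\kappa=1$.

Conversely, let $S$ be time-symmetric with $\kappa(S)=1$, and fix $f$. By Lemma A.1, every $P_{k,f}$ is orthogonal for $\langle\cdot,\cdot\rangle_f$. By time symmetry, so is the conditional expectation $P'_{k,f}$ that averages over $\{i\le k\}$.

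Write $\langle u,v\rangle_f=G_f(u,Hv)$. A projection that is self-adjoint for both inner products commutes with $H$. Thus $H$ preserves the intersection of the ranges of $P_{k,f}$ and $P'_{k,f}$. This intersection is the line spanned by $\phi_k(i)=\mathbb 1(i>k)-\sigma_k(f)$, so $\phi_1,\dots,\phi_{B-1}$ form a basis of eigenvectors of $H$.

For $k\le l$ we have $G_f(\phi_k,\phi_l)=(1-\sigma_k(f))\sigma_l(f)\ne0$. Since $H$ is $G_f$-self-adjoint, all its eigenvalues coincide. Hence $\langle\cdot,\cdot\rangle_f=a(f)G_f$ for a positive $C^1$ function $a$.

Both $G_f$ and $a(f)G_f$ are Hessians. Symmetry of third derivatives gives
$$(Da(f)u)\,G_f(v,v)=(Da(f)v)\,G_f(u,v).$$
Since $\dim\mathcal E\ge2$, for each $u$ we can choose $v\ne0$ with $G_f(u,v)=0$. So $a$ is constant, and $\Phi$ equals $a\sum_if_i\ln f_i$ plus an affine function. Equation (17) completes the proof. ∎

### A.5. Algorithms

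We use two standard results.

- A convex Lipschitz function on a cube that can be evaluated to any precision in polynomial time can be minimized within $\varepsilon$ in polynomial time. The time depends on the Lipschitz constant and $1/\varepsilon$ only through their logarithms (Grötschel et al., 1993).
- Finding a point that a self-map of the cube moves by at most $\varepsilon$ is in PPAD if the map is polynomial-time computable and has a Lipschitz constant of polynomial bit length (Etessami & Yannakakis, 2010).

Each predicted probability attains its minimum at a vertex of the cube, so it is at least $2^{-\mathrm{poly}}$. This supplies the Lipschitz bounds used below.

**Proof of Theorem 5.2.** Let $\nabla(\theta)$ be the gradient of $L(\cdot\,;\theta)$ at $\theta$. Consider the map that sends $\theta$ to the projection of $\theta-\nabla(\theta)$ onto the cube. If it moves each coordinate by at most $\varepsilon'$, then $(\theta_i-t)\nabla_i\le\varepsilon'(1+|\nabla_i|)$ for all $i$ and all $t\in[0,1]$. Since $L(\cdot\,;\theta)$ is convex, an $\varepsilon'$ of polynomial bit length ensures $\varepsilon$-self-consistency. This proves membership in PPAD.

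Now choose a rational $\mu$ with $0<\mu\le1-\gamma(1+\kappa)/2$. Let $\mathcal C$ be the compact convex set of tuples $f=(f_{\theta,x})_x$, with squared distance $\sum_xn_x\|f_x-f'_x\|^2$. Let $\Psi_x(f)$ be the average, over the data at $x$, of $e_i$ for an event in bin $i$ and $w(c,f_x)$ for a point censored at $c$. Up to a term free of $\theta'$, the loss $L(\theta';\theta)$ is the squared distance from $f_{\theta'}$ to $\Psi(f_\theta)$.

To differentiate the weights, let $c$ lie in bin $k$ and put $\rho=m_k(c)$. Define $K_{k,j}u=\sum_{i>k}u_ie_i-\sigma_k(u)e_j$. Then
$$Dw(c,f_x)\,u=\frac1{1-F_x(c)}\sum_{j\ge k}w_j(c,f_x)\big(\rho K_{k-1,j}+(1-\rho)K_{k,j}\big)u .$$
Here $K_{k,j}=I-P_{k,j}$ for $j>k$, and $K_{k,k}=K_{k-1,k}$. So, on $\mathcal C$, the derivative of $\Psi_x$ is a nonnegative combination of the operators $I-P_{k,j}$ with total coefficient at most $\gamma$.

By (2) and integration along segments, $V(f)=f-\Psi(f)$ is $\mu$-strongly monotone on $\mathcal C$. Its Lipschitz constant is at most $1+\gamma(1+\kappa)\le3$. With $\Pi_{\mathcal C}$ the nearest-point projection, the standard iteration
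$$f\mapsto\Pi_{\mathcal C}\big(f-(\mu/9)V(f)\big)$$
is therefore a contraction with factor $\sqrt{1-\mu^2/9}$. Its fixed points are exactly the self-consistent predictions, so these exist and are unique.

Each step minimizes $\mu/9$ times the weighted loss plus $1-\mu/9$ times the squared distance to the current predictions. This is a damped IR step and a convex quadratic program. The gap $L(\theta;\theta)-\min L(\cdot\,;\theta)$ is $2^{\rm poly}$-Lipschitz in the predictions. Hence polynomially many steps, each solved to polynomially many bits, suffice. ∎

**Proof of Proposition 5.4.** Let $N(\theta)$ be the sum of $-\ln(f_{\theta,x})_i$ over the events, where $i$ is the bin of the event, and $-\ln(1-F_{\theta,x}(c))$ over the censored points. This function is convex. For a censored point, Jensen's inequality gives
$$\sum_iw_i(c,f)\ln\frac{f'_i}{f_i}\le\ln\frac{1-F'(c)}{1-F(c)}.$$
The same inequality holds when the later bins are merged, as in Cen-log. Hence $L(\theta';\theta)-L(\theta;\theta)\ge N(\theta')-N(\theta)$, and every $\varepsilon$-minimizer of $N$ is $\varepsilon$-self-consistent. ∎

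### A.6. Hardness

Rubinstein (2018) proved that, for some constant $\varepsilon_0>0$, it is PPAD-complete to find an $\varepsilon_0$-approximate Nash equilibrium of a degree-three polymatrix game with two actions per player and payoffs in $[0,1]$. Let $\theta_i$ be the probability that player $i$ takes the second action. The problem then asks for $\theta\in[0,1]^d$ with
$$(\theta_i-t)(A\theta+y)_i\le\varepsilon_0\qquad\text{for all }i\text{ and all }t\in[0,1].\tag{18}$$
Here $A$ has at most three nonzero entries in each row and column, and the entries of $A$ and $y$ are bounded by an absolute constant.

A *block* is a fixed finite list of rational observations $(z,\delta)$. Let $\ell(g;f)$ be its total weighted score for prediction $g$ and pilot $f$. Let $V(f)$ be the derivative of $\ell(\cdot\,;f)$ at $f$. The next lemma applies to both probability and quantile predictions.

**Lemma A.3.** *Let $f^0$ be a rational prediction with $V(f^0)=0$. Suppose that $\ell$ is $C^3$ and convex in $g$ near $(f^0,f^0)$. Let $J(u,v)=(DV(f^0)v)u$, and suppose that there are directions $a,b$ with*
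$$J(a,a)=J(b,b)=0,\qquad J(a,b)^2\ne J(b,a)^2 .$$
*Then, for every neighborhood of $f^0$, there is a constant $\varepsilon>0$ for which finding an $\varepsilon$-self-consistent parameter is PPAD-hard. In the hard instances, each feature value carries one copy of the block, all predictions lie in the neighborhood, and each parameter affects at most seven feature values.*

*Proof.* Let $\alpha=J(a,b)$ and $\beta=J(b,a)$. Exchanging $a$ and $b$ if necessary, assume $\alpha\ne0$. Given (18), put
$$M=\frac{\alpha A-\beta A^\top}{\alpha^2-\beta^2},\qquad v_l(\theta)=\theta_l\,a+(M\theta+y/\alpha)_l\,b\quad(1\le l\le d).$$
Then $\alpha M+\beta M^\top=A$, and therefore
$$\sum_lJ(\partial_iv_l,v_l(\theta))=(\alpha M\theta+y)_i+\beta(M^\top\theta)_i=(A\theta+y)_i .\tag{19}$$
The matrix $M$ has at most six nonzero entries in each row and column. Thus the $v_l$ are uniformly bounded, and the sum in (19) has at most seven nonzero terms. All implied constants below are independent of the game.

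Let $s>0$ be a small rational constant. Replace $a$, $b$, $1/\alpha$, and the two scalar coefficients defining $M$ by fixed rational approximations within $s$. Equation (19) then holds up to $O(s)$. Give each feature value $l$ one copy of the block and the prediction $f_{\theta,l}=f^0+sv_l(\theta)$. For small $s$, these predictions lie in the required neighborhood and $L(\cdot\,;\theta)$ is convex. A self-consistent parameter then exists by Kakutani's theorem.

Taylor's theorem gives
$$\partial_{\theta'_i}L(\theta';\theta)\big|_{\theta'=\theta}=s^2\big((A\theta+y)_i+O(s)\big),\qquad\partial^2_{\theta'_i}L(\theta';\theta)=O(s^2).$$
Let $\varepsilon=s^3$, and let $\theta$ be $\varepsilon$-self-consistent. Compare $\theta$ with the point obtained by replacing $\theta_i$ with $\theta_i+\sqrt s\,(t-\theta_i)$. This yields
$$s^{5/2}(\theta_i-t)(A\theta+y)_i\le O(s^3).$$
For a sufficiently small constant $s$, this implies (18). ∎

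**Proof of Theorem 5.3.** By continuity, there are a rational $f^0\in\Delta$, an index $k$, and a rational $\gamma'$ such that $P=P_{k,f^0}$ and $\nu=\|P\|_{f^0}$ satisfy
$$\frac2{1+\nu}<\gamma'<\gamma\le1 .$$
In particular, $\nu>1$. Take a block with the following proportions:

- $f_i^0$ for events in bin $i\le k$;
- $(1-\gamma')f_i^0$ for events in bin $i>k$;
- $\gamma'\sigma_k(f^0)$ for points censored at $\zeta_k$.

If all predictions are close enough to $f^0$, the censoring level is at most $\gamma$.

We suppress the block size, which is a positive factor. Then $\ell(g;f)=\sum_i\Psi_i(f)S(g,i)$, where $\Psi(f)=f^0+\gamma'(I-P_{k,f})(f-f^0)$ by (1). Regularity makes $\ell$ convex in $g$ near $(f^0,f^0)$. By (16), $V(f)u=\langle u,f-\Psi(f)\rangle_f$. Thus $V(f^0)=0$ and
$$J(u,v)=\langle u,\ v-\gamma'(I-P)v\rangle_{f^0}.$$

By Lemma A.1, there are unit vectors $r\in\operatorname{range}P$ and $m\in\ker P$ with inner product $\chi=\sqrt{1-\nu^{-2}}>0$. We have
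$$J(tr+m,tr+m)=t^2+(2-\gamma')\chi t+1-\gamma' .$$
The discriminant is $\gamma'^2-(2-\gamma')^2/\nu^2$, which is positive by the choice of $\gamma'$. Let $t_1\ne t_2$ be the roots, and put $a=t_1r+m$ and $b=t_2r+m$. Then $J(a,a)=J(b,b)=0$, and
$$J(a,b)+J(b,a)=-(t_1-t_2)^2\ne0,\qquad J(a,b)-J(b,a)=-\gamma'\chi(t_1-t_2)\ne0 .$$
Lemma A.3 applies. ∎

**Proof of Theorem 5.5.** Let $q_i^0=\tau_i$ and $c=\tau_1/2$, and choose a rational $\gamma'$ with $0<\gamma'<\gamma$. Take a block with the following proportions:

- $\gamma'(1-c)$ for points censored at $c$;
- $(1-\gamma')/B$ for events at the midpoint of each of the bins $2,\dots,B$;
- the remainder, $\gamma'c+(1-\gamma')\tau_1$, for events at $c/2$.

A pilot $q$ near $q^0$ has $F(c)=\tau_1c/q_1<\tau_1$, and $F(c)=c$ at $q^0$. So the censoring level is at most $\gamma$ if all predictions are close enough to $q^0$. No observation equals any $q_i^0$, so $\ell$ is smooth near $(q^0,q^0)$ and affine in its first argument there.

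Suppressing the block size and using $1-w=(1-\tau_i)/(1-F(c))$, we obtain
$$V_i(q)=(1-\tau_i)-(1-\gamma')(1-\tau_i)-\gamma'(1-c)\frac{1-\tau_i}{1-F(c)}=\gamma'(1-\tau_i)\Big(1-\frac{1-c}{1-\tau_1c/q_1}\Big).$$
Hence $V(q^0)=0$, and $J(u,v)$ is a positive multiple of $v_1\sum_i(1-\tau_i)u_i$.

Take $a=e_2$ and $b=(1-\tau_2)e_1-(1-\tau_1)e_2$. Then $J(a,a)=J(b,b)=J(b,a)=0$. Since $B\ge3$, we have $\tau_2<1$, and so $J(a,b)\ne0$. Lemma A.3 applies. ∎
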